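# Necessary and Sufficient Conditions for a Nondegenerate Central Limit Theorem for $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

Let $b_n$ be the vector of optimal $k$-means centres, $k\ge2$, for $n$ independent observations from an arbitrary distribution on $\mathbb R^d$. We show that $n^{1/2}(b_n-\mu)$ has a nonsingular normal limit if and only if five conditions hold: the variance is finite, $\mu$ is the unique population optimum, the mass near the cluster boundaries is asymptotically flat, an associated matrix is positive definite, and no cluster lies in a hyperplane. No density is required. When the variance is finite, no divergent scalar norming of another order gives a nonsingular normal limit. For continuous densities that satisfy the other hypotheses of Pollard's central limit theorem, we find the exact replacement for his tail condition.

*Key words and phrases.* $k$-means clustering, converse central limit theorem, tangent measures, Voronoi boundaries, monotone maps.

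## 1. Introduction

This paper determines the distributions for which the $k$-means cluster centres are asymptotically normal, at the usual rate and with a nonsingular limit. The result extends the central limit theorem of Pollard (1982a) and supplies a converse.

Fix $d\ge1$ and $k\ge2$, and let $x_1,x_2,\dots$ be independent with distribution $P$ on $\mathbb R^d$. For $a=[a_1,\dots,a_k]\in\mathbb R^{kd}$ put
$$\phi(x,a)=\min_j\|x-a_j\|^2,\qquad W_n(a)=n^{-1}\sum_{l\le n}\phi(x_l,a).$$
Let $b_n$ be a measurable minimizer of $W_n$, and write $W$ for the corresponding population criterion. Hartigan (1978) proved asymptotic normality for $d=1$. Pollard proved it for every $d$, assuming a finite variance, a unique minimizer $\mu$ of $W$, positive definiteness of a matrix formed from surface integrals, and a continuous density $f$ with
$$f(x)\le g(\|x\|),\qquad \int_0^\infty w^dg(w)\,dw<\infty. \tag{1}$$
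He expected that (1) could be weakened.

The assumptions on the density serve to produce an expansion
$$W(\mu+h)=W(\mu)+\tfrac12h'\Gamma h+o(\|h\|^2). \tag{2}$$
The general theory of M-estimators takes (2) as a hypothesis (van der Vaart, 1998, Theorem 5.23); see Harms et al. (2020) for clustering on manifolds. Further sufficient conditions for such expansions, for distributions with densities, were given by Liu and Pagès (2018) and by de Gournay, Kahn and Lebrat (2018). Serinko and Babu (1992) and Radchenko (2008) treated cases with singular $\Gamma$. Necessary and sufficient conditions for limit laws are known for quantiles (Smirnov, 1952) and for convex criteria on the line (Ferger, 2025). We know of none for $k$-means.

There are two difficulties. The first is to decide which measures satisfy (2). A face between two clusters can tilt as well as shift, so mass arbitrarily far out can contribute to $\Gamma$, and irregular contributions from different places can cancel. Section 2 magnifies the mass near the boundaries and identifies all the cancellations (Lemma D). The second difficulty is to recover every hypothesis, including the second moment and global uniqueness, from the limit law alone. This is done in Section 3, where the main theorem is stated. A corollary and examples follow. They show that without (1) a smooth density with all moments finite can give a normal limit whose variance differs from the one computed from surface integrals, or no normal limit at all.

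As in Pollard's paper, measures act as linear functionals, a set also stands for its indicator, and $\rightsquigarrow$ means convergence in distribution. The empirical measure is $P_n$, and $\mathbb S$ is the unit sphere of $\mathbb R^d$.

## 2. Existence of the quadratic approximation

The converse requires us to work before the variance is known to be finite. We therefore use the renormalized criterion
$$W(a)=P[\phi(x,a)-\|x\|^2],$$
as in Blanchard, Jaffe and Zhivotovskiy (2025). *Throughout this section $P\|x\|<\infty$, the support of $P$ has at least $k$ points, and $\mu$ minimizes $W$.*

Put
$$\rho_j(x)=\|x-\mu_j\|,\qquad \rho=\min_j\rho_j,\qquad y_j(x)=\rho_j(x)-\rho(x),\qquad e_j(x)=(x-\mu_j)/\rho_j(x),$$
with $e_j(\mu_j)$ an arbitrary unit vector. Let $\delta(x)$ be the second smallest of the $y_j(x)$, counted with multiplicity. Let $M_i$ be the set of points whose nearest centre is $\mu_i$, ties going to the lowest index. Write $p_i=PM_i$, $r_{ij}=\|\mu_i-\mu_j\|$ and $r=\min_{i\ne j}r_{ij}$. The gain from reallocating points after the centres have moved is
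$$G(h)=\sum_iP\Big[M_i\max_j\big(\|x-\mu_i-h_i\|^2-\|x-\mu_j-h_j\|^2\big)\Big]\ge0 .$$

The first assertions of the next lemma are standard (Graf and Luschgy, 2000, Section 4). Levrard (2015) assumes a bound like (4) with a small constant, and Le Gouic and Paris (2018) use similar widening layers. With an unspecified constant the bound follows from optimality.

**LEMMA A.** *The $\mu_i$ are distinct, $p_i>0$, and $P[M_i(x-\mu_i)]=0$. Moreover*
$$W(\mu+h)-W(\mu)=\sum_ip_i\|h_i\|^2-G(h),\qquad 0\le G(h)\le\|h\|^2, \tag{3}$$
*and there is a constant $C$ such that*
$$P[(1+\rho)\{\delta\le t\}]\le Ct\qquad\text{for all }t>0. \tag{4}$$
*In particular the boundaries of the $M_i$ have probability zero.*

**PROOF.** If a centre could be deleted without changing $W$, moving it to a support point not occupied by the other centres would reduce $W$. So the centres are distinct and $p_i>0$. By the definition of $G$,
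$$0\le W(\mu+h)-W(\mu)=\sum_iP\big[M_i(\|h_i\|^2-2h_i'(x-\mu_i))\big]-G(h).$$
Since $G\ge0$, the linear terms vanish, and (3) follows.

Let $t\le r/(8d)$ and $E_j=\{x\notin M_j:y_j(x)\le t\}$. On $E_j$ we have $\rho_j\ge r/2$. Consider the $2d$ perturbations that move only $\mu_j$, by $\pm2d^{1/2}t$ along a coordinate axis. For each $x\in E_j$, one of them has $h_j'(x-\mu_j)\ge2t\rho_j$. The integrand of $G(h)$ at $x$ is then at least
$$\rho^2-\rho_j^2+4t\rho_j-4dt^2\ge2t\rho_j-4dt^2\ge t\rho_j .$$
Summing the bound in (3) over these perturbations gives $P[\rho_jE_j]\le8d^2t$. The $E_j$ cover $\{\delta\le t\}$, and $1+\rho\le(1+2/r)\rho_j$ on $E_j$. This proves (4) for small $t$. For larger $t$ use $P\rho<\infty$. □

We now magnify the boundary layers, in the spirit of the tangent measures of Preiss (1987). Compactify $\mathbb R^d$ to a closed ball $\overline{\mathbb R}{}^d$ by adding a point $\infty e$ for each $e\in\mathbb S$. At $\infty e$ the function $e_j$ extends continuously with value $e$, and $\rho_j-\rho_i$ with value $e'(\mu_i-\mu_j)$.

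Let $Y$ be the set of $y\in[0,\infty]^k$ with smallest coordinate zero and finite second smallest coordinate, again written $\delta$. The sets $\{\delta\le s\}$ are compact in $\overline{\mathbb R}{}^d\times Y$. On this space let
$$\nu_t=\text{the image of the measure }t^{-1}\rho\,P\text{ under }x\mapsto(x,\,y(x)/t).$$
By (4), $\nu_t\{\delta\le s\}\le Cs$. Every sequence $t\to0$ therefore has a subsequence along which $\nu_t$ converges vaguely. Call the limits *tangent measures*. Each tangent measure $\nu$ satisfies
$$\nu\{\delta\le s\}\le Cs\qquad\text{for all }s\ge0. \tag{5}$$

Let $J=\{j:y_j<\infty\}$, the set of centres that compete at $(x,y)$. Let $R_{ij}=I_d-2r_{ij}^{-2}(\mu_j-\mu_i)(\mu_j-\mu_i)'$, a reflection. If $(x,y)$ lies in the support of $\nu$ and $i,j\in J$ are distinct, then $\rho_j-\rho_i$ vanishes at $x$. Hence $x$ is not a centre, and
$$e_j(x)=R_{ij}e_i(x),\qquad e_i(x)'(\mu_j-\mu_i)=\frac{r_{ij}^2}{2\rho(x)}, \tag{6}$$
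where the last quantity is zero at infinity.

For distinct indices define two images of $\nu$:

- $\tau_{ijl}$ is the image of $\nu$, restricted to $\{J=\{i,j,l\}\}$, under $(x,y)\mapsto(e_i(x),\,y_j-y_i,\,y_l-y_i)$;
- $\tau_{ij}$ is the image of $(|J|-1)^{-1}\nu$, restricted to $\{J\supseteq\{i,j\}\}$, under $(x,y)\mapsto(e_i(x),\,y_j-y_i)$.

For a measure $\tau$ on $\mathbb S\times\mathbb R^m$, let $\check\tau$ be its image under $(e,u)\mapsto(-e,-u)$.

**DEFINITION.** A tangent measure $\nu$ is *flat* if it has the following two properties.

(F1) For $\nu$-almost all $(x,y)$, either $|J|=2$, or $|J|=3$ and $x$ is at infinity. Also $\tau_{ijl}=\check\tau_{ijl}$ for every triple.

(F2) For every pair, $\frac12(\tau_{ij}+\check\tau_{ij})$ is the product of a finite measure $\kappa_{ij}$ on $\mathbb S$ with Lebesgue measure on $\mathbb R$.

In that case put $S_{ij}=\kappa_{ij}(ee')$. The distribution $P$ is *flat at $\mu$* if all its tangent measures are flat and have the same matrices $S_{ij}$.

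Property (F2) says that the magnified mass is spread evenly across each face, once opposite points at infinity are identified. The tangent measure need not be unique, and it may be zero. For $d=1$ the tangent measures lie over the $k-1$ cut points, and flatness at $\mu$ says exactly that the distribution function is differentiable at each of them.

By (6), $S_{ji}=R_{ij}S_{ij}R_{ij}$. Define the symmetric matrix $\Gamma$ by its $d\times d$ blocks
$$\Gamma_{ii}=2p_iI_d-2\sum_{j\ne i}S_{ij},\qquad \Gamma_{ij}=2S_{ij}R_{ij}\quad(i\ne j). \tag{7}$$
Whatever the $S_{ij}$ may be,
$$\Gamma_{ii}+\sum_{j\ne i}\Gamma_{ij}R_{ij}=2p_iI_d . \tag{8}$$
This identity will fix the rate of convergence in Section 3.

For a function $F$ differentiable at zero, write $F^\circ(h)=F(h)-F(0)-h'\nabla F(0)$. At a point $(x,y)$ with $y_i=0$ and $\delta>0$, put
$$z_j=e_j(x)'h_j-y_j,\qquad B(h)=\big(\max_{j\in J}z_j\big)^\circ=\max_{j\in J}z_j-e_i(x)'h_i\ge0 .$$

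**LEMMA B.** *If $\nu_t\to\nu$ along a sequence $t\to0$, then along that sequence, uniformly on bounded sets,*
$$t^{-2}G(th)\to G_\nu(h):=2\,\nu B(h). \tag{9}$$
*In particular $0\le G_\nu(h)\le\|h\|^2$.*

**PROOF.** Let $\|h\|\le K$ and $x\in M_i$. Compare the maxima over $j$ of
$$\|x-\mu_i-th_i\|^2-\|x-\mu_j-th_j\|^2\qquad\text{and}\qquad 2\rho\,\big(te_j'h_j-y_j(x)-te_i'h_i\big).$$
Both expressions vanish for $j=i$, and neither is positive if $y_j(x)>2Kt$. For the other $j$, substitution of $\rho_j=\rho+y_j(x)$ shows that they differ by $O(t^2)$, uniformly in $x$. The maxima thus differ by $O(t^2)\{\delta\le2Kt\}$, and (4) gives
$$t^{-2}G(th)=2\nu_tB(h)+O(t).$$
As a function of $(x,y)$, $B(h)$ is bounded and vanishes off $\{\delta\le2K\}$. It is continuous except where $\delta=0$ or $x$ is a centre, a $\nu$-null set. So (9) holds for each $h$. The convergence is uniform because $B$ is Lipschitz in $h$ with constant 2. □

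To recover $\nu$ from $G_\nu$ we use the Fourier slice formula for the Radon transform. Ongie et al. (2019) use the same transform to recover the measure that represents a neural network. Here the measures are infinite, and the growth bound (5) is essential.

For a Schwartz function $\psi$ on $(\mathbb R^d)^m$ and $e\in\mathbb S$, let $\psi_e$ be the density of the image of $\psi(v)\,dv$ under $v\mapsto(e'v_1,\dots,e'v_m)$.

**LEMMA C.** *Let $m$ be 1 or 2, and let $\tau$ be a measure on $\mathbb S\times\mathbb R^m$ with $\tau\{\|u\|\le s\}=O(s)$ as $s\to\infty$. Suppose $\tau[\pi(e)\psi_e(u)]=0$ for every monomial $\pi$ of degree $m+1$ and every Schwartz function $\psi$ with integral zero. If $m=1$, then $\tau+\check\tau$ is the product of a finite measure with Lebesgue measure. If $m=2$, then $\tau=\check\tau$.*

**PROOF.** Put $\tau^*=\tau+(-1)^{m+1}\check\tau$. Take a smooth real function $g$ on $\mathbb S$, and a function $\zeta$ on $\mathbb R^m$ whose Fourier transform $\hat\zeta(\alpha)$ is smooth with compact support in $\{\alpha_1>0\}$. For $m=2$ define $\psi$ by
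$$\hat\psi(\xi_1,\xi_2)=g\Big(\frac{\xi_1}{\|\xi_1\|}\Big)\,\hat\zeta\Big(\|\xi_1\|,\frac{\xi_1'\xi_2}{\|\xi_1\|}\Big)\,\chi(\xi_2),$$
where $\chi$ is smooth, compactly supported, and equal to 1 on a sufficiently large ball. For $m=1$ omit $\chi$ and the second argument of $\hat\zeta$. Then $\hat\psi$ is smooth, has compact support, and vanishes near the origin.

The Fourier transform of $\psi_e$ at $\alpha$ is $\hat\psi(\alpha_1e,\dots,\alpha_me)$. Hence
$$\psi_e(u)=g(e)\zeta(u)+g(-e)\zeta(-u),$$
and the hypothesis gives $\tau^*[\pi g\zeta]=0$. Replace $g$ by $\pi g$ and sum over all ordered products $\pi$ of $m+1$ coordinates. Since $\sum\pi^2=1$ on $\mathbb S$, we obtain $\tau^*[g\zeta]=0$.

Complex conjugation gives the same conclusion when $\hat\zeta$ is supported in $\{\alpha_1<0\}$. For $m=2$ the two coordinates may also be exchanged. So the tempered signed measure $\zeta\mapsto\tau^*[g\zeta]$ has Fourier transform supported at the origin, and therefore has a polynomial density. Its total variation on the ball of radius $s$ is $O(s)$. The polynomial must be constant if $m=1$ and zero if $m=2$. As $g$ is arbitrary, the lemma follows. □

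**LEMMA D.** *The function $G_\nu$ is a quadratic form if and only if $\nu$ is flat. In that case $\sum_ip_i\|h_i\|^2-G_\nu(h)=\frac12h'\Gamma h$, with $\Gamma$ given by (7). Consequently (2) holds for some symmetric matrix if and only if $P$ is flat at $\mu$, and the matrix is then (7).*

**PROOF.** *A representation under (F1).* Put $v_{ij}=R_{ij}h_j-h_i$. For $i,j\in J$, (6) gives
$$z_j-z_i=e_i'v_{ij}-(y_j-y_i).$$
Define $\beta(w,u)=|w-u|\,\{u\text{ lies strictly between }0\text{ and }w\}$. For $u\ne0$, this is the result of applying $^\circ$, in the variable $w$, to either $(w-u)^+$ or $\frac12|w-u|$. So $B(h)=\beta(e_i'v_{ij},y_j-y_i)$ on $\{J=\{i,j\}\}$.

On $\{J=\{i,j,l\}\}$ we have $B=\max(0,w_1,w_2)^\circ$, where $w_1=z_j-z_i$ and $w_2=z_l-z_i$. The symmetry in (F1) changes the signs of $w_1$ and $w_2$. It also exchanges the gap between the two smallest of $y_i,y_j,y_l$ with the gap between the two largest. By (5), these three numbers are therefore distinct almost everywhere, and
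$$\tau_{ij}\{|u|\le s\}\le2Cs. \tag{10}$$
Now
$$\max(0,w_1,w_2)+\max(0,-w_1,-w_2)=\tfrac12\big(|w_1|+|w_2|+|w_1-w_2|\big).$$
In the integral over $\{J=\{i,j,l\}\}$ we may thus replace $B$ by half the sum of the three pairwise terms $\beta$. It follows that
$$G_\nu(h)=\sum_{i<j}H_{ij}(v_{ij}),\qquad H_{ij}(v)=2\tau_{ij}\,\beta(e'v,u). \tag{11}$$

*Flatness is sufficient.* We have $\beta(-w,-u)=\beta(w,u)$ and $\int\beta(w,u)\,du=w^2/2$. Under (F2), therefore, $H_{ij}(v)=v'S_{ij}v$. Expanding (11) gives (7).

*Flatness is necessary.* Suppose $G_\nu$ is quadratic. Take an index set $I$ with $|I|\ge3$ and vectors $c_j\in\mathbb R^d$, $j\in I$. Let $D$ be the product over $j\in I$ of the difference operators with increment $c_j$ in the block $h_j$. Then $\nu[DB(h)]=0$ for every $h$, and $DB=0$ unless $I\subseteq J$.

When $I\subseteq J$, the formula $\max_jz_j=\int(\{s\ge0\}-\prod_j\{z_j\le s\})\,ds$ gives
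$$DB(h)=-\int\prod_{j\in I}\big(\{z_j+e_j'c_j\le s\}-\{z_j\le s\}\big)\prod_{j\in J\setminus I}\{z_j\le s\}\,ds .$$
Put $\Pi=\prod_{j\in I}e_j'c_j$. The last expression is zero or has the sign of $(-1)^{|I|+1}\Pi$. If $\Pi\ne0$, it is nonzero on a nonempty open set of $h$, because the $z_j$, $j\in J$, can be prescribed freely. By considering rational $h$ we conclude: *if $\Pi\ge0$ almost everywhere on $\{J\supseteq I\}$, then $\Pi=0$ almost everywhere on that set.*

Apply this with $I=\{i,j,l\}$ and $c_i=\mu_j-\mu_i$, $c_j=\mu_l-\mu_j$, $c_l=\mu_i-\mu_l$. By (6), $\Pi$ is a positive multiple of $\rho^{-3}$. So $x$ is at infinity almost everywhere on $\{|J|\ge3\}$, and there all the $e_j$ equal one vector $e$. Next take $|I|=4$, with every $c_j$ equal to the same coordinate vector $c$. Then $\Pi=(e'c)^4$, which cannot vanish for all $c$. Hence $\nu\{|J|\ge4\}=0$.

Split the integral (9) according to the value of $J$, so that $G_\nu=\sum_JG_J$. Each $G_J$ depends only on the blocks in $J$, and $0\le G_J\le\|h\|^2$. Fix $J=\{i,j,l\}$ and differentiate, in the sense of distributions, once in each of these three blocks. This annihilates $G_\nu$ and all the other terms, so it annihilates $G_J$. Now $G_J(h)=H(h_j-h_i,h_l-h_i)$, where
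$$H(v_1,v_2)=2\tau_{ijl}\big[\max(0,\,e'v_1-u_1,\,e'v_2-u_2)^\circ\big].$$
The distribution $-(\partial_1+\partial_2)\partial_1\partial_2\max(0,w_1,w_2)$ is the unit mass at the origin. Testing the vanishing derivative against a Schwartz function $\psi$ therefore gives $\tau_{ijl}[\pi(e)\psi_e(u)]=0$ for every cubic monomial $\pi$. Fubini's theorem applies here because the integrand defining $H$ is nonnegative and $H(v)\le\|v\|^2$. By (5), $\tau_{ijl}\{\|u\|\le s\}\le2Cs$. Lemma C with $m=2$ completes the proof of (F1).

Now (10) and (11) are available. Only the term $H_{ij}(v_{ij})$ in (11) involves both $h_i$ and $h_j$. Differentiating once in each shows that the distributional Hessian of $H_{ij}$ is constant. For $u\ne0$, the second derivative of $\beta(\cdot,u)$ is the unit mass at $u$. Hence $\tau_{ij}[ee'\psi_e(u)]$ is a constant matrix times $\int\psi$. Lemma C with $m=1$ gives (F2).

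*The expansion.* If (2) holds, then (3) and Lemma B show that all the $G_\nu$ are the same quadratic form. So every $\nu$ is flat, with $S_{ij}=\frac12\Gamma_{ij}R_{ij}$. Conversely, let $P$ be flat at $\mu$. Every sequence $t\to0$ has a subsequence along which $t^{-2}[W(\mu+th)-W(\mu)]\to\frac12h'\Gamma h$, uniformly for $\|h\|=1$. This is (2). □

## 3. The main theorem

Let $\Delta(x)$ be the vector with blocks $2M_i(x)(x-\mu_i)$, and put $Z_n=n^{1/2}P_n\Delta$. Under the assumptions of Section 2 and a finite variance, $Z_n\rightsquigarrow N(0,V)$, where $V$ is block diagonal with blocks
$$V_i=4P[M_i(x-\mu_i)(x-\mu_i)'].$$

**THEOREM.** *Let $k\ge2$, let $P$ be any probability measure on $\mathbb R^d$, and let $\mu\in\mathbb R^{kd}$. Consider the conditions*

(i) *$P\|x\|^2<\infty$;*

(ii) *$\mu$ minimizes $W$, and is the only minimizer up to relabelling;*

(iii) *$P$ is flat at $\mu$;*

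(iv) *the matrix $\Gamma$ in (7) is positive definite;*

(v) *$V$ is nonsingular, that is, the restriction of $P$ to each $M_i$ is not concentrated on a hyperplane.*

(a) *If (i)–(iv) hold, then every choice of $b_n$, labelled so as to lie closest to $\mu$, satisfies*
$$n^{1/2}(b_n-\mu)=\Gamma^{-1}Z_n+o_p(1)\rightsquigarrow N(0,\Gamma^{-1}V\Gamma^{-1}).$$
*The limit is nonsingular if (v) also holds.*

(b) *Conversely, suppose that $n^{1/2}(b_n-\mu)$ has a nonsingular normal limit for some choice and labelling of $b_n$. Then (i)–(v) hold, and the limit is the one in (a). If every hyperplane has probability zero, nonsingularity of the normal limit need not be assumed.*

(c) *Suppose that (i) holds and that $(b_n-\mu)/t_n$ has a nonsingular normal limit, for positive constants $t_n\to0$. Then $n^{1/2}t_n$ converges to a finite positive number, and so (i)–(v) hold.*

**PROOF.** We use three published results.

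The first is consistency. Under (i) and (ii), the suitably labelled $b_n$ converges in probability to $\mu$ (Pollard, 1982b).

The second concerns a loss that is differentiable at $\mu$ for almost every $x$, and Lipschitz near $\mu$ with a square integrable constant. Under (i) and the assumptions of Section 2, Lemma A shows that $\phi$ is such a loss, with derivative $-\Delta$. Put
$$q_t(h)=t^{-2}[W(\mu+th)-W(\mu)].$$
Lemma 19.31 of van der Vaart (1998) gives, for constants $t_n\to0$ and random $h_n=O_p(1)$,
$$n^{1/2}t_n^{-1}\big[W_n(\mu+t_nh_n)-W_n(\mu)\big]=n^{1/2}t_n\,q_{t_n}(h_n)-Z_n'h_n+o_p(1). \tag{12}$$
His Theorem 5.23 states that if (2) also holds with nonsingular $\Gamma$, then consistent minimizers satisfy $n^{1/2}(b_n-\mu)=\Gamma^{-1}Z_n+o_p(1)$.

The third is the uniqueness theorem of McCann (1995). Two gradients of convex functions that carry an absolutely continuous probability measure to the same image agree almost everywhere for that measure.

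Part (a) follows from the first two results and Lemma D. We prove (b) and (c) together, with $t_n=n^{-1/2}$ in case (b). Suppose
$$\theta_n=(b_n-\mu)/t_n\rightsquigarrow\theta\sim N(\theta_0,\Sigma),$$
with $\Sigma$ nonsingular. The support of $P$ has more than $k$ points. Otherwise a fixed support point would be among the sample centres with probability tending to one, and almost surely some block of $\theta$ would vanish.

*Step 1: the first moment.* Let $\bar x_n$ be the sample mean and $p_{nj}$ the proportion of the sample in the $j$th cluster. With probability tending to one the sample has at least $k$ distinct points. Lemma A, applied to $P_n$, then gives
$$\bar x_n=\sum_jp_{nj}b_{nj}. \tag{13}$$
In particular $\bar x_n=O_p(1)$. The optimal partition reduces $P_n\|x-\bar x_n\|^2$ by $\sum_jp_{nj}\|b_{nj}-\bar x_n\|^2=O_p(1)$. Separating $x_l$ from the rest of the sample reduces it by $\|x_l-\bar x_n\|^2/(n-1)$, which can be no larger, as $k\ge2$. Thus $\max_{l\le n}\|x_l\|=O_p(n^{1/2})$. It follows that $P\{\|x\|>s\}=O(s^{-2})$, so $P\|x\|<\infty$.

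Since $b_n\to\mu$ in probability and $P_n\|x\|=O_p(1)$, we have $W_n(b_n)-W_n(\mu)=o_p(1)$. For fixed $a$, the inequality $W_n(a)\ge W_n(b_n)$ and the law of large numbers give $W(a)\ge W(\mu)$. Section 2 therefore applies.

*Step 2: the second moment, in case (b).* A point with $\delta(x)>2\|b_n-\mu\|$ has the same label under $b_n$ as under $\mu$. On the event $\|\theta_n\|\le K$, therefore,
$$|p_{nj}-P_nM_j|\le P_n\{\delta\le2Kn^{-1/2}\}.$$
By (4) the right side has expectation $O(n^{-1/2})$. So $p_{nj}=p_j+O_p(n^{-1/2})$, and (13) shows that $n^{1/2}(\bar x_n-\sum_jp_j\mu_j)$ is tight.

A classical argument now gives (i). Let $\xi$ be a coordinate of $x_1-x_2$, with characteristic function $\varphi\ge0$. By tightness there is an $s>0$ with $\varphi(sn^{-1/2})^n\ge\frac12$ for all $n$. Hence $n\,\mathbb E[1-\cos(sn^{-1/2}\xi)]\le\log2$, and Fatou's lemma gives $\mathbb E\xi^2<\infty$.

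*Step 3: the rate, and flatness.* Every subsequence has a further subsequence along which
$$n^{1/2}t_n\to\lambda\in[0,\infty],\qquad \nu_{t_n}\to\nu,\qquad(\theta_n,Z_n)\rightsquigarrow(\theta,Z).$$
By Lemma B, $q_{t_n}$ then converges locally uniformly to $q(h)=\sum_ip_i\|h_i\|^2-G_\nu(h)$. This function is continuous, and $0\le q(h)\le\|h\|^2$.

Suppose $\lambda=\infty$. From (12) and $W_n(b_n)\le W_n(\mu)$ we get $q(\theta)=0$ almost surely. Since $\theta$ has full support, $q\equiv0$. By Lemma D, $\nu$ is flat and its matrix (7) is zero, which contradicts (8). So $\lambda<\infty$.

Apply (12) to $\theta_n$ and to each rational $h$, and pass to the limit. By continuity, almost surely
$$\lambda q(h)\ge\lambda q(\theta)+Z'(h-\theta)\qquad\text{for all }h. \tag{14}$$
If $\lambda=0$, this forces $Z=0$. Then $V=0$ and $P$ is supported by $k$ points, which has been excluded. So $0<\lambda<\infty$.

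By (14), $q$ has a supporting affine minorant at each point of a dense set. The supremum of these minorants is a finite convex function that agrees with $q$ on that set, and hence everywhere. Thus $q$ is convex. As $\theta$ has a density, $Z=\lambda\nabla q(\theta)$ almost surely.

Let $A$ be the unique symmetric nonnegative definite solution of $A\Sigma A=V$. The map $h\mapsto A(h-\theta_0)$ is also the gradient of a convex function, and it carries the law of $\theta$ to that of $Z$. McCann's theorem and $q(0)=0$ give
$$\lambda q(h)=\tfrac12h'Ah-\theta_0'Ah .$$
Since $q\ge0$, we have $A\theta_0=0$. By Lemma D, $\nu$ is flat and its matrix (7) is $A/\lambda$. Identity (8) becomes
$$A_{ii}+\sum_{j\ne i}A_{ij}R_{ij}=2\lambda p_iI_d. \tag{15}$$

The matrix $A$ does not depend on the subsequence, so by (15) neither does $\lambda$. Along the whole sequence, therefore, $n^{1/2}t_n\to\lambda$ and $q_{t_n}(h)\to h'Ah/(2\lambda)$ locally uniformly. For general $t\to0$ take $n=\lfloor(\lambda/t)^2\rfloor$. Then $t/t_n\to1$, so $q_t(h)=(t_n/t)^2q_{t_n}(th/t_n)$ has the same limit. This proves (2) with $\Gamma=A/\lambda$, and Lemma D gives (iii). It also reduces (c) to (b). From now on $t_n=n^{-1/2}$, $\lambda=1$ and $\Gamma=A$.

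*Step 4: nonsingularity.* The matrices $A$ and $V=A\Sigma A$ have the same kernel. Since $V$ is block diagonal, a nonzero kernel would contain a vector with only one nonzero block, say $c$ in position $i$. Then $c'A_{ij}=0$ for every $j$, and (15) gives $p_ic=0$, a contradiction. This proves (iv) and (v). It also gives $\theta_0=0$ and $\Sigma=\Gamma^{-1}V\Gamma^{-1}$.

*Step 5: uniqueness.* Two minimizers can have the same loss at almost every point, so they must be compared to second order. Ben-David, Pál and Simon (2007) made a comparison of this kind for finitely supported distributions, in their study of stability.

Let $\mu^*$ be any minimizer of $W$, with associated $M_j^*$, $\Delta^*$ and $Z_n^*$. From (12) and (2),
$$n[W_n(b_n)-W_n(\mu)]=\tfrac12\theta_n'\Gamma\theta_n-Z_n'\theta_n+o_p(1)\ge-\tfrac12Z_n'\Gamma^{-1}Z_n+o_p(1). \tag{16}$$
Hence $W_n(\mu^*)-W_n(\mu)\ge-O_p(n^{-1})$. This difference is an average of independent copies of a centred variable with finite variance. By the central limit theorem that variance is zero, so
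$$\phi(x,\mu^*)=\phi(x,\mu)\qquad\text{for }P\text{-almost all }x. \tag{17}$$

Keeping the partition $\{M_j^*\}$ fixed gives
$$W_n(\mu^*+h)\le W_n(\mu^*)-n^{-1/2}h'Z_n^*+\|h\|^2 .$$
Take $h=\frac12n^{-1/2}Z_n^*$. By (17), the left side of (16) is at most $-\frac14\|Z_n^*\|^2$. The jointly normal limit $(Z,Z^*)$ of $(Z_n,Z_n^*)$ therefore satisfies $\|Z^*\|^2\le2Z'\Gamma^{-1}Z$ almost surely.

Write $Z^*=\Lambda Z+U$, with $\Lambda$ a constant matrix and $U$ a centred normal vector independent of $Z$. The inequality bounds $U$ given $Z$, so $U=0$. Since $(\Delta,\Delta^*)$ has the same mean and covariance as $(Z,Z^*)$, it follows that $\Delta^*=\Lambda\Delta$ almost surely.

By Lemma A, $P[M_i\Delta]=0$. Thus $P[M_i\Delta^*]=0$, which says that $P[M_iM_j^*(x-\mu_j^*)]=0$ for all $i$ and $j$. With (17) this yields
$$0=P\big[M_iM_j^*(\|x-\mu_i\|^2-\|x-\mu_j^*\|^2)\big]=P[M_iM_j^*]\,\|\mu_i-\mu_j^*\|^2 .$$
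Each $M_j^*$ has positive probability, so each $\mu_j^*$ equals some $\mu_i$. The $\mu_j^*$ are distinct, and (ii) follows.

*Step 6: the last assertion of (b).* Suppose that hyperplanes have probability zero, and allow any $\Sigma$. The support of $P$ is infinite, and Steps 1 and 2 otherwise used only tightness. So (14) holds with $\lambda=1$, and $V$ is nonsingular.

By (14), the convex function $q^*(z)=\sup_h[z'h-q(h)]$ is finite on a dense set, hence everywhere, and $\theta=\nabla q^*(Z)$ almost surely. McCann's theorem gives $\nabla q^*(z)=\theta_0+A_*z$ almost everywhere, where $A_*$ is nonnegative definite and $A_*VA_*=\Sigma$. Since $q(h)\le\|h\|^2$, we have $q^*(z)\ge\|z\|^2/4$. So $A_*$ is nonsingular, and therefore so is $\Sigma$. □

The theorem leaves open which distributions give singular normal limits when some hyperplane has positive probability. It also does not treat norming by matrices.

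For continuous densities it settles how far (1) can be weakened. Let $F_{ij}$ be the face common to the closures of $M_i$ and $M_j$, and let $\sigma$ be $(d-1)$-dimensional surface measure (counting measure if $d=1$). Write $\Gamma_0$ for the matrix (7) formed from
$$S_{ij}^0=r_{ij}^{-1}\sigma[F_{ij}\,f(x)(x-\mu_i)(x-\mu_i)'].$$
Its off-diagonal blocks are $2r_{ij}^{-1}\sigma[F_{ij}f(x)(x-\mu_i)(x-\mu_j)']$. This is the matrix in equation (6) of Pollard (1982a), except that those blocks are printed there with the opposite sign. As a check, for $d=1$, $k=2$ and cut point $c$, direct differentiation gives $\partial^2W/\partial a_1\partial a_2=-\frac12r_{12}f(c)$.

**COROLLARY.** *Suppose that $P$ has a continuous density $f$ and satisfies (i) and (ii). Then the integrals $S_{ij}^0$ converge. Suppose also that $\Gamma_0$ is positive definite, and label $b_n$ as in (a). Then $n^{1/2}(b_n-\mu)\rightsquigarrow N(0,\Gamma_0^{-1}V\Gamma_0^{-1})$ if and only if*
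$$\lim_{L\to\infty}\ \limsup_{t\downarrow0}\ t^{-1}P\big[\rho\,\{\|x\|>L,\ \delta(x)\le t\}\big]=0. \tag{18}$$

**PROOF.** We first find the part of a tangent measure $\nu$ that lies over $\mathbb R^d$. Within a bounded region, consider the points at which two of the $y_j(x)$ are below $st$ and a third is below $\varepsilon$. For $st\le\varepsilon$ they lie in the intersection of slabs of widths $O(st)$ and $O(\varepsilon)$ about distinct hyperplanes. For small $\varepsilon$ their volume is $O(st\varepsilon)$. So $\nu$ puts no mass over finite points with three or more nearest centres.

At any other point of $F_{ij}$, the function $\rho_j-\rho_i$ is smooth, with gradient of length $r_{ij}/\rho$. By a local change of variables and the continuity of $f$, the image of $\nu$ under $(x,y)\mapsto(x,y_j-y_i)$ is there equal to $r_{ij}^{-1}\rho^2f\,d\sigma\,du$. Thus all tangent measures have the same restriction $\nu^0$ over $\mathbb R^d$. By (5), $\sigma[F_{ij}\rho^2f]<\infty$. The measure $\nu^0$ satisfies (F1) and (F2), with matrices $S_{ij}^0$.

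If (18) holds, the lower semicontinuity of vague limits on the open sets $\{\|x\|>L,\delta<s\}$ shows that no tangent measure has mass at infinity. So $\nu^0$ is the only tangent measure, and (a) applies.

Conversely, suppose the stated limit holds, and call its variance matrix $\Sigma$. By (b), $P$ is flat at $\mu$, and both $\Gamma$ and $\Gamma_0$ are positive definite solutions of $A\Sigma A=V$. Hence $\Gamma=\Gamma_0$ and $S_{ij}=S_{ij}^0$. The quantity $\tau_{ij}\{|u|\le s\}=2s\operatorname{trace}S_{ij}$ is then the same for any tangent measure as for its restriction $\nu^0$. So no tangent measure has mass at infinity.

If (18) failed, there would be $t_m\to0$, $L_m\to\infty$ and $\varepsilon>0$ with $\nu_{t_m}\{\|x\|\ge L_m,\delta\le1\}\ge\varepsilon$. A subsequential limit would give mass at least $\varepsilon$ to every compact set $\{\|x\|\ge L,\delta\le1\}$, and so would have mass at infinity. □

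Condition (1) implies (18). For $d=1$ the set in (18) is eventually empty. For $d\ge2$ and large $w$, the part of the sphere $\{\|x\|=w\}$ where $\delta\le t$ lies within distance $O(tw)$ of the bisecting hyperplanes, and so has area $O(tw^{d-1})$. The expression in (18) is therefore at most a constant times $\int_L^\infty w^dg(w)\,dw$. Thus the corollary contains Pollard's theorem.

The examples use the following device to secure (ii) and (iv). Fix distinct $\mu_i$ and a finite measure $Q$ that has a finite second moment and satisfies (4). Choose $0<\eta<r/4$, and then $0<\varepsilon<\eta k^{-1/2}$ so small that $(\eta k^{-1/2}-\varepsilon)^2>k\varepsilon^2$. Add to $Q$, within distance $\varepsilon$ of each $\mu_i$, a smooth bump of large mass $N$, placed so that the total mass in $M_i$ has mean $\mu_i$.

For $\|h\|\le\eta$ the bumps contribute nothing to $G$. So (4) gives $G(h)\le C'\|h\|^2$, with $C'$ independent of $N$, and the criterion at $\mu+h$ exceeds its value at $\mu$ by at least $(N-C')\|h\|^2$. If $a$ is farther than $\eta$ from every relabelling of $\mu$, then some $\mu_i$ is farther than $\eta k^{-1/2}$ from every $a_j$. The within cluster sum of squares at $a$ is then at least $N(\eta k^{-1/2}-\varepsilon)^2$, while at $\mu$ it is at most $kN\varepsilon^2+Q\rho^2$.

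Take $N$ large and normalize the measure to a probability $P$. Then (i), (ii) and (v) hold, and (iv) holds whenever (iii) does. The tangent measures of $P$ are those of $Q$, multiplied by a constant.

**EXAMPLE 1.** Let $d=k=2$, $\mu_1=(-1,0)$ and $\mu_2=(1,0)$. On the upper and on the lower half plane use the coordinates $u=\rho_2-\rho_1$ and $w=(\rho_1+\rho_2)/2$. In these coordinates give $Q$ the density
$$w^{-1}\chi(u)\,\psi(w+\log|u|).$$
Here $\psi$ is a smooth probability density supported in $[2,3]$, and $\chi\ge0$ is smooth, supported in $(-1,1)$, and equal to 1 near zero. The resulting $P$ has a bounded smooth density and all moments finite. The density vanishes near each point of the boundary line, so $S_{12}^0=0$ and $\Gamma_0$ is positive definite. Every hypothesis of Pollard's theorem other than (1) holds.

Under the measure $wQ$, the coordinate $u$ has constant density near zero. As $u\to0$ the mass moves to the two vertical points at infinity, and $\rho/w\to1$. So $P$ is flat at $\mu$, with $S_{12}=\operatorname{diag}(0,c)$ for some $c>0$. The centres are asymptotically normal, but the variance computed from surface integrals is wrong.

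Now restrict $Q$ to the upper left quadrant before adding the bumps. Pollard's hypotheses other than (1) still hold. But $\tau_{12}$ is a positive multiple of Lebesgue measure on the half line $\{e=(0,1),\,u>0\}$, so (F2) fails. By (b), $n^{1/2}(b_n-\mu)$ has no normal limit.

**EXAMPLE 2.** The case $|J|=3$ in (F1) does occur. Let $d=k=3$, with the centres at the vertices of a horizontal equilateral triangle. For small $s\ne0$ put $w=\log(1/|s|)$. The spheres of radii $w-s$, $w$, $w+s$ about $\mu_1,\mu_2,\mu_3$ meet in two points, which tend to the two vertical points at infinity as $s\to0$. Let $Q$ put mass $w^{-1}ds$ at each of them.

There is a single tangent measure, and it is carried by $\{|J|=3\}$. Up to a constant, $\tau_{123}$ is the image of counting measure times Lebesgue measure under $(e,s)\mapsto(e,s,2s)$, with $e=\pm(0,0,1)$. Both (F1) and (F2) hold, so the centres are asymptotically normal. Here the whole boundary contribution to $\Gamma$ comes from a singular measure on which all three centres compete.
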